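\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Elementary Proofs for\\ Conformal Optimistic Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online conformal prediction adjusts a threshold so that prediction sets reach a target coverage rate on arbitrary data streams. Conformal Optimistic Prediction (COP), due to Hu, Wu, Xia and Zou, shifts this threshold by a hint about the next score. We prove its main guarantee, a joint bound on regret and coverage, by completing one square and summing over time. The proof uses no proximal inequality and no auxiliary lemma. The printed statement needs two small corrections, and the corrected bound can hold with equality. We also give short proofs of the other two theorems on COP. Finite-sample coverage is obtained with a smaller constant. Almost sure convergence is obtained without martingales, for scores that may be unbounded and only pairwise independent.
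\end{abstract}

\section{Introduction}

Forecasts that guide decisions need a reliable measure of their uncertainty. Conformal Prediction (CP) \citep{vovk} supplies one in the form of prediction sets, whose coverage is guaranteed when the data are exchangeable. Time series rarely satisfy this assumption. Online CP, which began with ACI \citep{gibbs}, therefore adjusts the sets after each observation and controls the long-term frequency of errors.

Recently, \citet{hu} proposed \textit{Conformal Optimistic Prediction (COP)}, which corrects the online threshold using an estimated cumulative distribution function (CDF) of the next score. Their main result is a joint regret--coverage bound. Its proof splits the regret into three inner products and treats each separately, one of them by the Bregman proximal inequality of \citet{chen}. They also prove finite-sample coverage, through a lemma on excursions of the corrected threshold. Finally, they prove convergence for i.i.d.\ scores by combining that lemma with Doob's convergence theorem, a subsequence argument and a Lyapunov function.

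In this work, we prove all three theorems directly from the update rule. Our contributions are the following:
\begin{itemize}
\item We prove the joint regret--coverage bound by completing a single square (Theorem~\ref{thm:joint}). We restore a factor $1/T$ and an initialization term that are missing from the printed statement, and show by example that the statement is false without either.
\item We prove finite-sample coverage under arbitrary learning rates without the excursion lemma, and reduce the factor $2+6M$ to $1+2M$ (Theorem~\ref{thm:coverage}).
\item We prove almost sure convergence from a variance bound on blocks of rounds, with no martingale theorem, maximal inequality or prior bound on the iterates (Theorem~\ref{thm:iid}).
\end{itemize}
No result from the works cited below is used in the proofs. Appendix~\ref{app:compare} compares our arguments with the closest existing ones.

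\section{Background}

\subsection{Problem Setup}

Fix a miscoverage level $\alpha\in(0,1)$. In round $t$, the learner sees $X_t$, chooses a threshold $q_t$, and outputs $\hat C_t(X_t)=\{y:S_t(X_t,y)\le q_t\}$ for a score function $S_t$. The label $Y_t$ then reveals the score $s_t=S_t(X_t,Y_t)$. Write
\[
\err_t=\ind\{s_t>q_t\},\qquad e_t=\err_t-\alpha\in\{-\alpha,\,1-\alpha\}.
\]
Long-term coverage means that $T^{-1}\sum_{t=1}^T e_t\to0$. Regret is measured in the quantile loss
\begin{equation}\label{eq:loss}
\ell_t(q)=(\ind\{s_t>q\}-\alpha)(s_t-q)=\max_{e\in\{-\alpha,\,1-\alpha\}}e\,(s_t-q).
\end{equation}

\subsection{Conformal Prediction for Sequential Data}

\citet{gibbs} derived long-term coverage from boundedness of the iterates. \citet{pid} studied the update $q_{t+1}=q_t+\eta e_t$, and showed that a bounded forecast added to the threshold can be absorbed into the scores. \citet{decay} treated arbitrary learning rates by summation by parts, and proved convergence for i.i.d.\ scores. For the general relation between regret and coverage, see \citet{ramalingam} and \citet{liu}.

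With i.i.d.\ scores, this update is a stochastic approximation scheme \citep{rm}. Such schemes are commonly analyzed by martingale convergence, often in the form given by \citet{rs}. Another line of work argues along sample paths and groups the rounds by total step size \citep{kushner,kulkarni}. We borrow this grouping. Using second moments along a subsequence, so that pairwise independence suffices, is familiar from the proof of the strong law by \citet{etemadi}.

\subsection{Optimistic Online Gradient Descent}

Optimistic online gradient descent (OOGD) adds to each gradient step a provisional step along a guess of the next gradient \citep{chiang,rakhlin}. Its usual analysis, which also accommodates constraints, is the three-term decomposition mentioned above; see \citet{zhao}. Without constraints, \citet{cutkosky} observed that the linearized regret equals that of a base learner plus an explicit hint term. We use this observation, together with the squared-distance potential of \citet{zinkevich}.

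\section{Method and Theory}

\subsection{Conformal Optimistic Prediction}

Given $\hat q_1\in\mathbb R$, learning rates $\eta_t>0$ and real optimistic terms $M_t$, COP maintains a primary radius $\hat q_t$ and outputs a refined radius $q_t$:
\begin{equation}\label{eq:cop}
q_t=\hat q_t-\eta_{t-1}M_t,\qquad \hat q_{t+1}=\hat q_t+\eta_te_t\qquad(t\ge1).
\end{equation}
We set $\eta_0=\eta_1$; an unrefined first round corresponds to $M_1=0$. \citet{hu} take $M_t$ proportional to $\hat F_t(\hat q_t)-(1-\alpha)$, where $\hat F_t$ is the estimated CDF. Neither their theorems nor ours depend on this choice.

\subsection{Connection with OOGD}

By \eqref{eq:loss}, $-e_t$ is a subgradient of $\ell_t$ at $q_t$. With a constant rate $\eta$, the update \eqref{eq:cop} is thus OOGD with hint $M_t$. For comparators $u_0,\dots,u_T$, define the environment term
\[
\mathcal E_T=\frac1{2\eta}\sum_{t=1}^T\left[(u_t-\hat q_t)^2-(u_{t-1}-\hat q_t)^2\right].
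\]

\begin{theorem}\label{thm:joint}
Let $\eta_t\equiv\eta$. For all scores and optimistic terms, all $T\ge1$ and all real $u_0,\dots,u_T$,
\begin{multline*}
\underbrace{\frac1T\sum_{t=1}^T\left[\ell_t(q_t)-\ell_t(u_t)\right]}_{\text{regret}}
+\underbrace{\frac{\eta(1-2\alpha)}4\left(\frac1T\sum_{t=1}^T\err_t-\alpha\right)}_{\text{coverage}}
+\frac{\eta\alpha(1-\alpha)}4\\
\le\frac\eta T\sum_{t=1}^T(\alpha-\err_t-M_t)^2+\frac{\mathcal E_T}T+\frac{(u_0-\hat q_1)^2}{2\eta T}.
\end{multline*}
\end{theorem}

Taking $u_0=\hat q_1=0$ and discarding the positive constant $\eta\alpha(1-\alpha)/4$ gives Theorem~1 of \citet{hu}, in the form that their proof establishes. Their printed statement has $\mathcal E_T$ in place of our last two terms. That version follows from ours when $\hat q_1=0$ and $\mathcal E_T\ge0$, but it is false in general (Appendix~\ref{app:statement}).

\subsection{Coverage Guarantees}

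We next allow the learning rate to vary. Put $\Delta_1=\eta_1^{-1}$ and $\Delta_t=\eta_t^{-1}-\eta_{t-1}^{-1}$ for $t\ge2$. Let $\|\Delta_{1:T}\|_1=\sum_{t=1}^T|\Delta_t|$ and $\Omega_T=\max_{1\le t\le T}\eta_t$.

\begin{theorem}\label{thm:coverage}
Suppose that $s_t\in[0,B]$ and $|M_t|\le M$ for all $t$, and that $q_1\in[0,B]$. Then, for any positive learning rates and all $T\ge1$,
\[
\left|\frac1T\sum_{t=1}^T\err_t-\alpha\right|
\le\frac{B+(1+2M)\Omega_T}T\sum_{t=1}^T\max\{\Delta_t,0\}
\le\frac{B+(1+2M)\Omega_T}T\,\|\Delta_{1:T}\|_1 .
\]
\end{theorem}

This implies Theorem~2 of \citet{hu}, where the factor is $2+6M$; we have corrected the misprints in their definitions of $\Delta_t$ and its norm. For a constant rate, the bound is $(B+(1+2M)\eta)/(T\eta)$, which implies their Proposition~2. They impose the condition $q_1\in[0,B]$ in their Lemma~2. Some such condition is necessary, since a large enough $q_1$ produces no errors up to any given time.

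The last result concerns random scores.

\begin{theorem}\label{thm:iid}
Suppose that the scores are pairwise independent with a common CDF $F$, and that $|M_t|\le M$ for all $t$. Let the learning rates be deterministic, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Suppose that $F(q)<1-\alpha$ for $q<q^*$ and $F(q)>1-\alpha$ for $q>q^*$. Then $q_t\to q^*$ almost surely. If $F$ is continuous at $q^*$, then also $\Prob\{Y_t\in\hat C_t(X_t)\}\to1-\alpha$.
\end{theorem}

Theorem~3 of \citet{hu} is the case of i.i.d.\ scores with continuous $F$. All proofs are in Appendix~\ref{app:proofs}.

\section{Conclusions}

The guarantees of COP follow from elementary facts about its primary radius. The change in its squared distance to a comparator gives the joint regret--coverage bound, after one square is completed. Its confinement to an interval gives finite-sample coverage. Its drift over blocks of fixed total step size gives convergence. Along the way, these arguments improve the coverage constant and weaken the independence assumption.

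\appendix

\section{Some Discussions}

\subsection{Discussions on the Statement of Theorem~\ref{thm:joint}}\label{app:statement}

Both corrections to the printed bound are needed. Take $\alpha=1/2$, $\eta=1$, $u_0=0$ and $s_t=M_t=0$ for all $t$. Then $\ell_t(q)=|q|/2$, the coverage term vanishes, and the printed bound says that the average regret is at most $1/4+\mathcal E_T$.
\begin{itemize}
\item \emph{The factor $1/T$.} Let $T=2$, $\hat q_1=0$ and $(u_1,u_2)=(1,0)$. Then $\hat q_2=-1/2$ and $\mathcal E_2=-1/2$. The average regret is $-1/8$, which exceeds $-1/4$.
\item \emph{The initialization term.} Let $T=1$, $\hat q_1=1$ and $u_1=0$. Then $\mathcal E_1=0$. The regret is $1/2$, which exceeds $1/4$.
\end{itemize}
Both omissions arise at the end of the proof of \citet{hu}, where the sum is reindexed and divided by $T$.

The corrected bound is attained for every $\alpha$, $\eta$ and $T$. Take $M_t=-(1-\alpha)/2$ and $s_t=u_t=\hat q_1+\eta T(1-\alpha)$ for $1\le t\le T$. Then every round is an error, $M_t=-e_t/2$ and $u_T=\hat q_{T+1}$. Each inequality in Appendix~\ref{app:joint} is therefore an equality.

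\subsection{Discussions on Earlier Proofs}\label{app:compare}

The only earlier proof of Theorem~\ref{thm:joint} that we know is that of \citet{hu}. The first line of \eqref{eq:step} below is the splitting of \citet{cutkosky}, written out for gradient descent. Our addition is the second line, which produces the hint error and the coverage term at once. These two lines replace the three-term decomposition, its three separate estimates and the proximal lemma.

For Theorem~\ref{thm:coverage}, \citet{hu} follow $q_t$, whose increments involve two optimistic terms, and sum these increments along excursions. We follow $\hat q_t$, for which it is enough to inspect one step. This combines the change of variable of \citet{pid} with the argument of \citet{decay}. The simplification concerns the optimistic terms: for $M=0$, our proof is essentially that of \citet{decay}.

For Theorem~\ref{thm:iid}, the martingale approach centers $\err_t$ at its conditional mean, which depends on the whole past. We instead compare $\err_t$ with $\ind\{s_t>a\}$ at a fixed level $a$. The random sums to be controlled then do not involve the algorithm, and their variances suffice. We also need no bound on the scores, which the proof of \citet{hu} uses through their Lemma~2.

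\section{Proofs}\label{app:proofs}

\subsection{Regret Guarantee with Constant Learning Rates}\label{app:joint}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Since $\hat q_{t+1}=\hat q_t+\eta e_t$,
\[
D_t:=\frac{(u_t-\hat q_t)^2-(u_t-\hat q_{t+1})^2}{2\eta}=e_t(u_t-\hat q_t)-\frac\eta2e_t^2 .
\]
By \eqref{eq:loss}, $\ell_t(q_t)=e_t(s_t-q_t)$ and $\ell_t(u_t)\ge e_t(s_t-u_t)$. Substituting $q_t=\hat q_t-\eta M_t$ and completing the square gives
\begin{equation}\label{eq:step}
\begin{aligned}
\ell_t(q_t)-\ell_t(u_t)\le e_t(u_t-q_t)
&=D_t+\frac\eta2e_t^2+\eta e_tM_t\\
&=D_t+\eta(e_t+M_t)^2-\frac\eta4e_t^2-\eta\Big(\frac{e_t}2+M_t\Big)^2 .
\end{aligned}
\end{equation}
Drop the last square, and substitute $e_t^2=(1-2\alpha)e_t+\alpha(1-\alpha)$, which holds for both values of $e_t$. Averaging over $t$ proves the theorem, because
\[
\sum_{t=1}^TD_t=\mathcal E_T+\frac{(u_0-\hat q_1)^2-(u_T-\hat q_{T+1})^2}{2\eta}\le\mathcal E_T+\frac{(u_0-\hat q_1)^2}{2\eta}.\qedhere
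\]
\end{proof}

\subsection{Proofs of Coverage Guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
Let $a=-(M+\alpha)\Omega_T$ and $b=B+(M+1-\alpha)\Omega_T$, so that $b-a=B+(1+2M)\Omega_T$. For $t\le T$ we have $|q_t-\hat q_t|\le M\Omega_T$. In particular, $\hat q_1\in[a,b]$. If the primary radius moves up in round $t\le T$, then $q_t<s_t\le B$, so $\hat q_{t+1}\le b$. If it moves down, then $q_t\ge s_t\ge0$, so $\hat q_{t+1}\ge a$. Hence $\hat q_1,\dots,\hat q_{T+1}\in[a,b]$.

For any $c\in\mathbb R$, summation by parts gives
\[
\sum_{t=1}^Te_t=\sum_{t=1}^T\frac{\hat q_{t+1}-\hat q_t}{\eta_t}=\frac{\hat q_{T+1}-c}{\eta_T}+\sum_{t=1}^T\Delta_t(c-\hat q_t).
\]
With $c=b$, the right side is at most $(b-a)\sum_{t=1}^T\max\{\Delta_t,0\}$. With $c=a$, it is at least the negative of this quantity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Fix $\varepsilon>0$. For $k\ge1$, let $t_k$ be the first $t$ with $\eta_1+\dots+\eta_{t-1}\ge k\varepsilon$. Put $I_k=\{t:t_k\le t<t_{k+1}\}$ and $x_k=\hat q_{t_k}$. Since $\eta_t\to0$, we have $\sum_{t\in I_k}\eta_t\to\varepsilon$ and $q_t-\hat q_t\to0$. As $|e_t|\le1$, it follows that for all large $k$,
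\begin{equation}\label{eq:block}
|x_{k+1}-x_k|\le2\varepsilon,\qquad |q_t-x_k|\le2\varepsilon\quad(t\in I_k).
\end{equation}

For a fixed level $a$, let $Z_k=\sum_{t\in I_k}\eta_t(\ind\{s_t>a\}-\alpha)$. Pairwise independence gives
\[
\E\sum_k(Z_k-\E Z_k)^2\le\sum_t\eta_t^2<\infty .
\]
The series on the left is thus almost surely finite, and its terms tend to zero. Hence
\begin{equation}\label{eq:limit}
Z_k\to\varepsilon\,(1-\alpha-F(a))\quad\text{almost surely.}
\end{equation}

Take $a=q^*+\varepsilon$. The limit in \eqref{eq:limit} is then negative, say $-2c$. Almost surely, both \eqref{eq:block} and $Z_k\le-c$ hold for all large $k$. For such $k$, if $x_k\ge q^*+3\varepsilon$, then $q_t\ge a$ throughout $I_k$. Thus $\err_t\le\ind\{s_t>a\}$ on $I_k$, and $x_{k+1}\le x_k+Z_k$. Otherwise, $x_{k+1}\le q^*+5\varepsilon$ by \eqref{eq:block}. In both cases,
\[
x_{k+1}\le\max\{x_k-c,\ q^*+5\varepsilon\}.
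\]
Iterating shows that $x_k\le q^*+5\varepsilon$ eventually, so $\limsup_tq_t\le q^*+7\varepsilon$ by \eqref{eq:block}.

For $a=q^*-\varepsilon$, the limit in \eqref{eq:limit} is positive, and $x_k\le q^*-3\varepsilon$ forces $\err_t\ge\ind\{s_t>a\}$ on $I_k$. The same argument with the inequalities reversed gives $\liminf_tq_t\ge q^*-7\varepsilon$. Taking $\varepsilon=1/n$ for all $n\ge1$ proves that $q_t\to q^*$ almost surely.

Finally, if $F$ is continuous at $q^*$, then $F(q^*)=1-\alpha$, and
\[
\left|\Prob\{s_t\le q_t\}-F(q^*)\right|\le\Prob\{|q_t-q^*|>\varepsilon\}+F(q^*+\varepsilon)-F(q^*-\varepsilon).
\]
Let $t\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\end{document}
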